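# The Price of the Poisson Model in Dynamic Content Caching with Renewal Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** SwiftCache refreshes a cached item with a timer derived for Poisson requests, and the only feature of the request process that it learns is the mean interarrival time. We determine the worst-case cost of this simplification for renewal requests, assuming unlimited cache capacity and exact estimates. If the squared coefficient of variation of the interarrival times is at most $v$, the worst-case ratio between the cost of SwiftCache and that of the optimal causal policy is exactly
$$1+\max\Big\{\tfrac15,\ \big(\sqrt{1+2v}-\sqrt{1+v}\big)^2\Big\}.$$
The worst-case cost increase therefore stays at 20% up to $v\approx1.658$, and it is asymptotically linear in $v$. We then consider all deterministic timers computed from finitely many averages of functions of the interarrival time. If these functions do not depend on the cost parameters, the best worst-case ratio is asymptotic to $(0.441\ldots)\,v^{1/3}$. We determine it within an additive 1 for every $v$, and a closed-form timer meets the upper bound. If the functions may depend on the cost parameters, order $\log v$ averages are necessary and sufficient for a bounded ratio.

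## I. Introduction

Content distribution networks keep copies of data close to their users. When the data changes at the origin, a copy loses value as it ages, and the edge cache must weigh the cost of fetching a new version against the cost of serving an old one. The right balance depends on the request process, which the cache has to learn. Since a cache serves many items, it is attractive to keep only a few numbers per item and to insert them into a formula.

Optimal policies for this trade-off are known for memoryless requests. The Age-of-Version model was introduced in [2]. For Poisson requests, the optimal pull policy is a timer [3], and hard capacity constraints are treated by an index policy in [4]. Thresholds for Bernoulli requests are derived in [5] and tested there on real traces. For static content, timers under renewal requests are analyzed in [6], and a Poisson approximation for setting them is studied in [7]. Saurav and Vaze [8] give variance-dependent guarantees for a related problem in which age is averaged over time rather than over requests.

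Abolhassani, Eryilmaz and Hou [1] turned the Poisson timer into a learning algorithm, SwiftCache. In their simulations with Gamma interarrival times, it keeps pace with model-free reinforcement learning (RL) at low and moderate variance and falls behind at high variance. This observation raises two questions. Is moderate variance enough to make the Poisson formula safe, whatever the shape of the distribution? And when it is not, can a richer model repair it?

In this work, we answer both questions for renewal requests, an unlimited cache and exact estimates. Theorem 1 gives the exact worst-case loss of SwiftCache at every level of variance. Theorem 2 shows that a simple correction reduces the growth of this loss from linear to a cube root. It also shows that no deterministic timer based on finitely many cost-independent averages improves on the corrected guarantee by more than 1. Theorem 3 quantifies the gain from tailoring the averages to the costs.

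The single-item problem is equivalent to a stochastic clearing system, with interarrival times as inputs. The optimality equation in Section III belongs to that theory; see Stidham [9], who also compares optimal clearing levels with deterministic approximations. Worst-case bounds for square-root formulas are known in other inventory models [10], [11], and optimization over a mean-variance class goes back to Scarf [12]. We know of no earlier worst-case bound for the Poisson timer under renewal requests, and of no lower bound for general finite request models in this problem.

Section II describes the model, and Section III gives the optimal policy that serves as our benchmark. Section IV analyzes SwiftCache, and Section V treats general model-based timers. Section VI returns to the comparison with model-free learning, and Section VII concludes. The longer proofs are in the appendix.

## II. System Model

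We use the model of [1] with unlimited cache capacity. Items have independent request and update processes, so the problem separates over items. We study one item; our upper bounds on cost ratios extend to any catalog by summation.

**Request Dynamics:** The interarrival times $X_1,X_2,\ldots$, also called gaps, are i.i.d. with a law $F$ on $[0,\infty)$ of mean $\mu\in(0,\infty)$. A zero gap represents simultaneous requests. For $v\ge0$, let
$$\mathcal F_v=\{F:\ \operatorname{Var}(X)\le v\mu^2\}.$$
Periodic requests lie in $\mathcal F_0$, and Poisson requests lie in $\mathcal F_1$.

**Age Dynamics:** The item is updated at the origin according to an independent Poisson process of rate $\lambda>0$. The cache sees updates only when it fetches. A copy of age $a$, meaning one fetched $a$ time units ago, is therefore $\lambda a$ versions behind in expectation.

**Fetching and Aging Costs:** A fetch costs $bc_f>0$, where $b$ is the item size. Serving a copy costs $c_a>0$ per missed version. We measure cost in units of $c_a\lambda$, so that serving a copy of age $a$ costs $a$ and a fetch costs
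$$K=\frac{bc_f}{c_a\lambda}.$$
Policies are compared by their long-run expected cost per request.

The *timer* $t\in[0,\infty)$ serves a request from the cache if the copy has age at most $t$, and fetches otherwise. Let $C(t)$ be its cost, and let $C^*$ be the least cost of a causal policy that knows $F$. With exact estimates of $\mu$ and $\lambda$, SwiftCache uses the timer
$$\tau_P=\mu\Big(\sqrt{1+2K/\mu}-1\Big).\tag{1}$$

**Problem Statement:** The *loss* of the timer $t$ is $L(t)=C(t)/C^*$. We seek the supremum of $L(\tau_P)$ over $K>0$ and $F\in\mathcal F_v$, and the smallest such supremum that other model-based timers can achieve.

## III. The Optimal Policy

Put $S_0=0$ and $S_j=X_1+\cdots+X_j$, and define
$$U(t)=\sum_{j\ge0}\mathbb P(S_j\le t),\qquad M(t)=\sum_{j\ge0}\mathbb E[S_j;\,S_j\le t],$$
$$V(t)=\sum_{j\ge0}\mathbb E(t-S_j)^+=\int_0^tU(x)\,dx=tU(t)-M(t).$$
A cycle of the timer $t$ contains one fetch and, in expectation, $U(t)$ requests of total age $M(t)$. By the renewal-reward theorem,
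$$C(t)=\frac{K+M(t)}{U(t)}=t+\frac{K-V(t)}{U(t)}.\tag{2}$$
The next statement is a version of the classical result for clearing systems [9]. We include a short proof.

**Proposition 1.** *Let $s$ be the unique solution of $V(s)=K$. Then the timer $s$ is optimal among all causal policies, and $C^*=s$.*

**Proof.** By (2), $C(s)=s$. Now take any causal policy. Postponing a fetch to the next request cannot raise the cost, so we may assume that fetches occur only at requests.

Let $A_i$ be the age of the copy when request $i$ arrives. Put $W_i=V(s-A_i)\in[0,K]$, where $V=0$ on the negative axis. We use the identity $\mathbb EV(t-X)=V(t)-t^+$. Condition on the history and on the action at request $i$. The expected value of the cost of that request minus $W_{i+1}$ is
$$A_i+(s-A_i)^+-W_i\quad\text{if the copy is served},$$
$$K-(V(s)-s)=s\quad\text{if the item is fetched}.$$
Both are at least $s-W_i$. Summing over $i$ shows that $n$ requests cost at least $ns-K$ in expectation. ∎

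Throughout the paper, $s$ denotes both the optimal timer and the optimal cost. For Poisson requests, $U(t)=1+t/\mu$, and we recover $s=\tau_P$.

## IV. The Price of the Poisson Model

For other request laws, $\tau_P$ can be shorter or longer than $s$. The following theorem gives the exact worst case.

**Theorem 1.** *Consider renewal requests and an unlimited cache. For every $v\ge0$, the SwiftCache timer (1) satisfies*
$$\sup_{K>0,\ F\in\mathcal F_v}L(\tau_P)=1+\eta(v),\qquad \eta(v)=\max\Big\{\tfrac15,\ \big(\sqrt{1+2v}-\sqrt{1+v}\big)^2\Big\}.$$

**Proof outline.** A timer that is too short is controlled by the subadditivity of $U$. For a timer that is too long, we group the requests into cycles of the optimal policy. A sharp bound on the mean age of these cycles then shows that a large loss forces a large variance. The full proof is in Appendix B.

The two terms in $\eta$ cross at
$$v_0=\frac{3+2\sqrt7}{5}\approx1.658.$$
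This gives a precise meaning to the moderate variance observed in [1]. For $v\le v_0$, no renewal process is worse than periodic requests that arrive just after the timer expires, and the cost increase is at most 20%.

For $v>v_0$, the worst case consists of batches of requests, some of which arrive just before the timer expires. The loss then grows like $\gamma v$, where
$$\gamma=3-2\sqrt2=\max_{0\le r\le1}\frac{r(1-r)}{1+r}.\tag{3}$$
The maximum in (3) is attained at $r=\sqrt2-1$.

## V. The Limits of Model-Based Learning

SwiftCache keeps one running average of the gaps, and a natural repair is to keep more. A *model of size $k$* consists of Borel functions $g_1,\ldots,g_k:[0,\infty)\to\mathbb R$ and an arbitrary rule that maps
$$\big(K,\ \mathbb Eg_1(X),\ldots,\mathbb Eg_k(X)\big)$$
to a deterministic timer. The functions and the rule may depend on $v$.

We call the model *cost-blind* if the functions do not depend on $K$. Such a model learns the requests separately from the update rate, as SwiftCache does. Examples include any fit by finitely many moments, and maximum-likelihood fits of Gamma or lognormal laws. Our lower bounds use only finitely supported laws, for which all these averages exist.

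**Theorem 2.** *Consider renewal requests and an unlimited cache. For $v\ge0$, let*
$$\rho=\max\Big\{1,\ \Big(\frac{\gamma(1+v)}{2}\Big)^{1/3}\Big\},\qquad \kappa=\frac1{2\rho^2}.$$

*(a) For every $K>0$ and $F\in\mathcal F_v$, the following timer has loss at most $\rho+1$:*
$$\tau_R=\min\big\{\kappa K,\ \sqrt{\kappa K\mu}\big\}.\tag{4}$$

*(b) For every cost-blind model of finite size, the supremum of the loss over $K>0$ and finitely supported $F\in\mathcal F_v$ is at least $\rho$.*

**Proof outline.** Part (a) balances the two kinds of error in Theorem 1. Part (b) uses the standard device of two laws with equal averages. A compactness argument finds a time scale that the model cannot resolve, and at that scale the two laws need very different timers. The full proof is in Appendix C.

For $v=1000$, the worst-case loss of SwiftCache is about 172. The timer (4) guarantees at most 5.42, and no cost-blind model can guarantee less than 4.41. A cache that also tracks $\mathbb EX^2$ can insert its own value of $v$ into (4). This single model of size two meets the bound in (a) for all $v$ at once.

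The lower bound in Theorem 2 chooses $K$ after the functions. When $K$ is known in advance, additional averages do help, but the loss remains unbounded in $v$ for every fixed model size.

**Theorem 3.** *In the same setting, fix $K>0$, $v\ge0$ and an integer $k\ge0$, and allow the functions of a model to depend on $K$.*

*(a) There is a model of size $k+1$, which uses the mean and $k$ clipped means $\mathbb E\min(X,t_j)$, whose loss on $\mathcal F_v$ is at most $3(1+v)^{1/(7k+3)}$.*

*(b) Every model of size $k$ has loss at least $\frac1{126}(1+v)^{1/(10k+3)}$ on some finitely supported $F\in\mathcal F_v$.*

**Proof outline.** Clipped means on a geometric grid locate $s$ approximately. Conversely, $k$ averages cannot determine the masses at $k+1$ widely separated scales. The full proof is in Appendix D.

Hence, for any fixed target loss greater than 3, the smallest sufficient model size is $\Theta(\log v)$ as $v\to\infty$.

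## VI. Comparison to Model-Free Learning

The experiments in [1] use Gamma gaps of shape $\omega$, for which $v=1/\omega$. They report that RL saves almost 50% over SwiftCache at $\omega=0.001$. The next result shows that the available saving tends to 100% as $\omega\to0$. It also shows that this smooth family attains the growth in Theorem 1 up to a factor of order $\ln^2v$.

**Proposition 2.** *Fix $K$ and $\mu$, and let the gaps be Gamma with shape $1/v$. As $v\to\infty$,*
$$L(\tau_P)\sim\frac{\tau_P}{2K}\cdot\frac{v}{\ln^2v}.$$

**Proof.** Scale time so that $\mu=1$. Then $S_j$ is Gamma with shape $a=j\omega$ and rate $\omega$. Put $\ell=\ln\frac1{\omega t}$. Up to factors in $[e^{-\omega t},1]$,
$$\mathbb P(S_j\le t)=\frac{e^{-a\ell}}{\Gamma(a+1)},\qquad \mathbb E[S_j;\,S_j\le t]=\frac{t\,a\,e^{-a\ell}}{\Gamma(a+2)}.$$
Let $\ell\to\infty$ with $\omega\ell\to0$. The sums over $j$ concentrate on $a=O(1/\ell)$, and the reciprocal Gamma factors are bounded and tend to 1 as $a\to0$. Summing the geometric series gives
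$$U(t)\sim\frac1{\omega\ell},\qquad M(t)\sim\frac t{\omega\ell^2},\qquad V(t)\sim\frac t{\omega\ell}.$$
At $t=\tau_P$ we have $\ell\sim\ln v$, so $C(\tau_P)\sim\tau_P/\ln v$. At $t=c\,\omega\ln v$ with $c>0$ fixed, we have $\ell\sim2\ln v$ and $V(t)\to c/2$. Since $V$ is increasing, $s\sim2K\omega\ln v$. ∎

A model-free learner escapes the lower bounds of Section V because it observes the cost of its own decisions. In particular, it can use its measured cost per request as its next timer. This is Dinkelbach's iteration [13] for the ratio (2), and our bounds give it a uniform rate.

**Proposition 3.** *Let $F\in\mathcal F_v$, $t_0=\tau_P$ and $t_{j+1}=C(t_j)$, with costs measured exactly. Then $L(t_j)\le1+2^{-j}\eta(v)$ for all $j\ge0$.*

**Proof.** The case $j=0$ is Theorem 1. For $j\ge1$ we have $t_j\ge s$, so Lemma 2(a) of the appendix gives $C(t_j)-s\le\frac12\big(C(t_{j-1})-s\big)$. ∎

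## VII. Conclusion

For renewal requests, an unlimited cache and exact estimates, the Poisson timer costs at most 20% more than the optimum up to $v\approx1.658$, and Theorem 1 gives its exact worst case beyond that point. A variance correction reduces the worst-case loss to a cube root, and it is optimal within an additive 1 among finite cost-blind models. We have not treated occupancy constraints or estimation noise. Our lower bounds do not cover randomized timers or policies that react to hits within a cycle, and the exact exponent in Theorem 3 remains open.

## Appendix

### A. Renewal Estimates

Write $m=1+v$. Losses are unchanged when the gaps, the timer and $K$ are multiplied by a common factor. We use three elementary facts.

First, a law on $[0,D]$ with mass at least $1/m$ at $D$ belongs to $\mathcal F_v$, because
$$\mathbb EX^2\le D\mu\le m\mu^2.\tag{5}$$
Second, Wald's identity and the bound $\mathbb P(S_j\le t)\le\mathbb P(X\le t)^j$ give
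$$\max\{1,t/\mu\}\le U(t)\le1/\mathbb P(X>t).\tag{6}$$
Third, for $x\ge0$ with fractional part $\{x\}$,
$$\Psi(x):=\sum_{j\ge0}(x-j)^+=\frac{x^2+x}2+\frac{\{x\}(1-\{x\})}2.\tag{7}$$

**Lemma 1.** *Let $t>0$ and $r=\mathbb P(X\le t)$. Then $M(t)\le\frac r{1+r}\,tU(t)$. In particular, $M(t)\le tU(t)/2$.*

**Proof.** We may assume $\mathbb P(0<X\le t)>0$, since otherwise $M(t)=0$. Let $S'_j$ be the walk whose gaps have the law of $X$ given $X\le t$. On $[0,t]$, the law of $S_j$ is $r^j$ times the law of $S'_j$.

Let $J=\max\{j:S'_j\le t\}$, which is finite and at least 1. Given $J$, the first $J$ gaps are exchangeable and sum to at most $t$. Thus $\mathbb E[S'_j\mid J]\le jt/J$ for $j\le J$, and so
$$M(t)\le t\,\mathbb E\Big[\frac1J\sum_{j=1}^Jj\,r^j\Big],\qquad rV(t)\ge t\,\mathbb E\Big[\frac1J\sum_{j=1}^J(J+1-j)\,r^j\Big].$$
Since $r^j$ is nonincreasing in $j$, the rearrangement inequality gives $M(t)\le rV(t)=r\,(tU(t)-M(t))$. ∎

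**Lemma 2.** *(a) If $t\ge s$, then $C(t)\le(t+s)/2$. (b) If $0<t\le s$, then $C(t)\le t\,\Psi(s/t)$.*

**Proof.** (a) Since $K=\int_{[0,t]}(s-x)^+\,dU(x)$,
$$C(t)U(t)=\int_{[0,t]}\max(x,s)\,dU(x)\le sU(t)+\frac{t-s}t\,M(t).$$
Now apply Lemma 1.

(b) An interval of length $t$ contains at most $U(t)$ requests in expectation, as one sees by restarting at its first request. Hence $U(x)\le\lceil x/t\rceil U(t)$ for $x>0$. By (2),
$$C(t)=t+\frac1{U(t)}\int_t^sU(x)\,dx\le\int_0^s\lceil x/t\rceil\,dx=t\,\Psi(s/t).\qquad∎$$

Now consider one cycle of the optimal timer. Let $Y$ be its length, that is, the first $S_j$ exceeding $s$. Define
$$Q=U(s),\qquad f=K/Q,\qquad z=M(s)/Q.$$
Then $s=f+z$ splits the optimal cost into its fetching and aging parts, and $2z\le s$ by Lemma 1. We have
$$Y=\sum_{j\ge0}\mathbf 1_{\{S_j\le s\}}X_{j+1},\qquad Y^2=\sum_{j\ge0}\mathbf 1_{\{S_j\le s\}}\big(2S_jX_{j+1}+X_{j+1}^2\big).$$
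For $\mu=1$ and $F\in\mathcal F_v$, it follows that
$$\mathbb EY=Q,\qquad \mathbb EY^2\le Q(m+2z).\tag{8}$$

**Lemma 3.** *Let $t>s$ and $r=\mathbb P(Y\le t)$. Then*
$$C(t)\le s+\frac r{1+r}\,(t-f).$$

**Proof.** Cut the request sequence into the i.i.d. cycles of the timer $s$. Their starting times form a renewal process with gaps distributed as $Y$. Let $\hat U$ and $\hat M$ be the values of $U(t)$ and $M(t)$ for this process.

The content of a cycle is independent of its starting time. So the cycles that start in $[0,t]$ contain, in expectation, $Q\hat U$ requests whose arrival times sum to $Q\hat M+Qz\hat U$. These requests include all those in $[0,t]$. The others arrive after time $t$, and $t\ge C(t)$ by Lemma 2(a). Therefore
$$K+Q\hat M+Qz\hat U\ \ge\ K+M(t)+C(t)\big(Q\hat U-U(t)\big)=C(t)\,Q\hat U.$$
We have $\hat U\ge1+r$, and $\hat M/\hat U\le tr/(1+r)$ by Lemma 1. Hence $C(t)\le z+(f+tr)/(1+r)$, which is the claim. ∎

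### B. Proof of Theorem 1

For the upper bound, scale time so that $\mu=1$, and write $\tau=\tau_P$. Then $K=\tau+\tau^2/2$.

**The case $\tau\le s$.** Jensen's inequality and (7) give $V(\tau)\ge\Psi(\tau)\ge(\tau^2+\tau)/2$. Since $U(\tau)\ge1$, (2) yields $C(\tau)\le3\tau/2$. Put $x=s/\tau$. If $x\ge5/4$, the loss is therefore at most $6/5$. If $x<5/4$, Lemma 2(b) bounds the loss by $\Psi(x)/x=2-1/x<6/5$.

**The case $\tau>s$.** The classes $\mathcal F_v$ increase with $v$, and $\eta$ is constant on $[0,v_0]$. So we may assume $v\ge v_0$, in which case $\eta=(\sqrt{2m-1}-\sqrt m)^2\ge1/5$. Define
$$p=1+2\eta,\qquad u=\sqrt{\eta/p}.$$
Squaring confirms that $\sqrt p=2\sqrt m-\sqrt{2m-1}$, so $\sqrt p+\sqrt\eta=\sqrt m$. Thus
$$m=p(1+u)^2,\qquad 1/p=1-2u^2,\qquad u^2\ge1/7.\tag{9}$$

Suppose, for a contradiction, that $C(\tau)>(1+\eta)s$. Lemma 2(a) gives $\tau>ps$. Define
$$\xi=pf/\tau\in(0,1),\qquad y=\tau/Q>0.$$
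The relations $z=s-f$ and $Qf=\tau(1+\tau/2)$ give
$$z<\frac\tau p(1-\xi),\qquad \frac1Q=\frac\xi p-\frac y2.\tag{10}$$

*Step 1: $\xi>p/m$.* Put $a=\tau/f=p/\xi$. By (8) and $\mathbb EY^2\ge Q^2$,
$$m\ \ge\ Q-2z=a+\tau\Big(\frac a2+\frac2a\Big)-2s\ \ge\ a+2\tau-2s\ >\ a.$$

*Step 2: a lower bound on $\mathbb EY^2$.* Let $r=\mathbb P(Y\le\tau)$. Lemma 3 gives
$$\frac r{1+r}>\frac{\eta s}{\tau-f}\ge\frac{\eta f}{\tau-f}=\frac{\eta\xi}{p-\xi},$$
which rearranges to $r(1-\xi)>u^2\xi(1-r)$.

Put $w=(1-y)^+$. If $y<1$, Cantelli's inequality gives $r<1$ and $\operatorname{Var}Y\ge\frac r{1-r}(Q-\tau)^2$. If $y\ge1$, then $w=0$. In both cases,
$$\frac{\mathbb EY^2}{Q^2}\ \ge\ 1+\frac{\xi u^2w^2}{1-\xi}\ \ge\ \xi(1+uw)^2\ \ge\ \xi(1+u)^2-2\xi u(1+u)y.\tag{11}$$
The second inequality is Cauchy–Schwarz. The third uses the tangent at $w=1$ and the bound $w\ge1-y$.

*Step 3: the contradiction.* By (8), (9) and (10),
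$$\frac{\mathbb EY^2}{Q^2}\le\frac{m+2z}Q<\xi(1+u)^2-\frac{my}2+\frac{2y}p(1-\xi).$$
Comparing with (11) and dividing by $2y$, we obtain
$$\frac m4<\xi\,u(1+u)+\frac{1-\xi}p.\tag{12}$$
The right side is affine in $\xi\in[p/m,1]$. It suffices to show that it is at most $m/4$ at both endpoints.

At $\xi=1$, by (9), the required inequality $u(1+u)\le m/4$ is equivalent to $3u\le8u^3+1$. This follows from the AM–GM inequality applied to $8u^3,\frac12,\frac12$.

At $\xi=p/m$, the right side equals $\frac u{1+u}+\frac1p-\frac1m$. Since $u^2\ge1/7$, we have $2u(1+u)>1$, and so $\frac u{1+u}<2u^2=1-\frac1p$. The right side is thus at most $1-1/m\le m/4$.

This contradicts (12) and proves the upper bound.

**Tightness.** Take $X\equiv1$ and $1<K<3/2$. Then $\tau_P<1$, so $C(\tau_P)=K$, while $s=(K+1)/2$. The loss tends to $6/5$ as $K\uparrow3/2$.

For $v>v_0$, take $p$ and $u$ as above, and set
$$K=1,\qquad \pi=\frac1{p(1+u)},\qquad r=\frac u{1+u}.$$
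Fix $d$ with $\max\{\pi,1/2\}<d<1$. Let $X$ equal $0$, $d$ or $D$ with probabilities $1-\pi$, $\pi r$ and $\pi(1-r)=1/m$. For $D>1$, this law is in $\mathcal F_v$ by (5).

Since $U=1/\pi$ on $[0,d)$, we have $s=\pi$. As $D\to\infty$, $\tau_P\to1$, so eventually $d<\tau_P<2d$. Then $U(\tau_P)=(1+r)/\pi$ and $M(\tau_P)=rd/\pi$. Hence, as $d\uparrow1$,
$$L(\tau_P)=\frac{1+rd/\pi}{1+r}\ \longrightarrow\ \frac{(1+pu)(1+u)}{1+2u}=1+pu^2=1+\eta,$$
where we used $2pu^2=p-1$. ∎

The algorithm in [1] also fetches when the age equals $\tau_P$ exactly. Theorem 1 holds under that convention too: the loss is then the limit of ours as the fetch cost increases to $K$, and the examples above have no ties.

### C. Proof of Theorem 2

**Part (a).** Scale time so that $\mu=1$, and write $\tau=\tau_R$. Then $\kappa K=\tau\max\{1,\tau\}$.

Suppose $\tau\le s$, and put $x=s/\tau$. By (6) and Lemma 1, $C(\tau)\le\tau(2\rho^2+\frac12)$. If $x\ge2\rho$, the loss is therefore at most $\rho+\frac14$. If $x<2\rho$, Lemma 2(b) and (7) bound it by $\Psi(x)/x\le x/2+5/8<\rho+1$.

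Suppose $\tau>s$, and put $r=\mathbb P(Y\le\tau)$. By Cauchy–Schwarz and (8),
$$Q-r\tau\le\mathbb E[Y;\,Y>\tau]\le\sqrt{(1-r)Q(m+2z)}.$$
This implies $Q\le2r\tau+(1-r)(m+2z)$, by squaring if $Q\ge r\tau$ and trivially otherwise. Since $2z\le\tau$, we get $Q\le(1-r)m+(1+r)\tau$. Hence
$$\frac\tau f=\frac{\kappa Q}{\max\{1,\tau\}}\le\kappa m(1-r)+\kappa(1+r).$$
By Lemma 3, $s\ge f$ and (3),
$$L(\tau)\le\frac{1+r\tau/f}{1+r}\le\frac1{1+r}+\kappa r+\gamma\kappa m\le1+\rho.$$
The last step uses $\kappa\le1/2$ and $\gamma m\le2\rho^3$.

**Part (b).** Every loss is at least 1, so assume $\rho>1$. Then $\gamma m=2\rho^3$. Set $r=\sqrt2-1$ and $\pi=1/(m(1-r))<1$, and fix a small $\epsilon>0$.

*Step 1: a scale that the model cannot resolve.* Let $g=(1,g_1,\ldots,g_k)$. On the span of $\{g(x):0<x\le1\}$, define the seminorm
$$\|y\|=\inf\Big\{\sum_i|w_i|:\ y=\sum_iw_i\,g(x_i),\ x_i\in(0,1]\Big\},$$
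where the sums are finite. We have $\|g(x)\|\le1$ on $(0,1]$, and bounded sets in a finite-dimensional seminormed space are totally bounded. So $(0,1]$ splits into finitely many classes such that $\|g(x)-g(x')\|<\epsilon$ within each class.

Every interval $[(1-\epsilon)/n,\,1/n]$ contains two distinct points of one class, and some class has this property for infinitely many $n$. That class has points arbitrarily close to 0. It therefore contains points $d_0<d_1<d_2$ with
$$d_2-d_1\le\epsilon d_2,\qquad d_0\le\epsilon(d_2-d_1).\tag{13}$$

*Step 2: two laws with equal averages.* Write $\delta_x$ for the unit mass at $x$, and consider the probability measures
$$\alpha=\delta_{d_2},\qquad \beta=\frac{(1-\pi)\delta_{d_0}+\pi r\,\delta_{d_1}}{1-1/m}.$$
The vector $\int g\,d\alpha-\int g\,d\beta$ has seminorm less than $\epsilon$. It thus equals $\int g\,d\nu^+-\int g\,d\nu^-$ for some finitely supported nonnegative measures $\nu^\pm$ on $(0,1]$ of combined mass less than $\epsilon$. The first coordinate of $g$ shows that $\nu^+$ and $\nu^-$ have the same mass $\epsilon'<\epsilon$. Define
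$$F=\Big(1-\frac1m\Big)\frac{\alpha+\nu^-}{1+\epsilon'}+\frac{\delta_1}m,\qquad G=\Big(1-\frac1m\Big)\frac{\beta+\nu^+}{1+\epsilon'}+\frac{\delta_1}m.$$
Both laws are in $\mathcal F_v$ by (5), and they have the same averages. Choose $K=d_2/\kappa$. The model selects the same timer $t$ for both laws. We now rescale time so that $K=1$ and $d_2=\kappa$.

*Step 3: if $t<\kappa$, the timer fails on $F$.* Under $F$, we have $\mathbb P(X\ge\kappa)\ge1/(1+\epsilon)$, so $C(t)\ge1/(1+\epsilon)$ by (6). Also $\mathbb P(X=\kappa)\ge q:=(1-1/m)/(1+\epsilon)$. Since $1/\rho=2\rho\kappa$,
$$V(1/\rho)\ge\kappa\sum_{j\ge0}q^j(2\rho-j)^+.$$
At $\epsilon=0$ we have $q^j\ge1-j/m$. Moreover $\sum_jj(2\rho-j)^+\le2\rho\cdot\rho^2=\gamma m$. By (7), the right side at $\epsilon=0$ is at least $\kappa(2\rho^2+\rho-\gamma)>1$. So for small $\epsilon$ we have $s<1/\rho$, and the loss is at least $\rho/(1+\epsilon)$.

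*Step 4: if $t\ge\kappa$, the timer fails on $G$.* Under $G$, the gaps $d_0$ and $d_1$ have probabilities at least $q_0=\frac{1-\pi}{1+\epsilon}$ and $q_1=\frac{\pi r}{1+\epsilon}$. For $j\le1/\epsilon$, (13) gives $jd_0\le\epsilon\kappa$ and $jd_0+d_1\le\kappa$. Count the sequences with $j$ gaps equal to $d_0$ and at most one further gap, equal to $d_1$. As $\epsilon\to0$,
$$U(\epsilon\kappa)\ge\sum_{j\le1/\epsilon}q_0^j\to\frac1\pi,\qquad U(t)\ge\sum_{j\le1/\epsilon}q_0^j\big(1+(j+1)q_1\big)\to\frac{1+r}\pi.$$
The first bound gives $s\le\epsilon\kappa+1/U(\epsilon\kappa)\le\pi+o(1)$.

Since $\mathbb P(X\ge d_1)\ge\pi/(1+\epsilon)$, the expected number of requests before time $d_1$ is at most $(1+\epsilon)/\pi$. Every other request in the cycle has age at least $d_1\ge(1-\epsilon)\kappa$. Therefore
$$C(t)\ge d_1\Big(1-\frac{1+\epsilon}{\pi U(t)}\Big)\ge\frac{\kappa r}{1+r}-o(1),$$
uniformly in $t\ge\kappa$. The loss is at least
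$$\frac{\kappa r}{\pi(1+r)}-o(1)=\gamma\kappa m-o(1)=\rho-o(1).$$
Letting $\epsilon\to0$ completes the proof. ∎

### D. Proof of Theorem 3

Scale time so that $K=1$, and let $h(t)=\mathbb E\min(X,t)$. Then $h(t)$ is nondecreasing and $h(t)/t$ is nonincreasing. We use Erickson's bounds [14],
$$t/h(t)\le U(t)\le2t/h(t).$$
They follow from Wald's identity, because the clipped gaps up to the first passage over $t$ sum to a value in $[t,2t]$. Together with Lemma 1 and $1=V(s)\le sU(s)$, they give
$$C(t)\le\frac{h(t)}t+\frac t2,\qquad V(t)\ge\frac{t^2}{2h(t)},\qquad h(s)\le2s^2.\tag{14}$$

**Part (a).** Let $R=m^{1/(7k+3)}$. For $1\le j\le k$, put $t_j=R^{1-7j}$ and $h_j=h(t_j)$. Let $\sigma$ be the largest of the numbers
$$\min\{\sqrt\mu,\ 1/m\},\qquad \min\{\sqrt{h_j},\ h_j/t_j\}\quad(1\le j\le k).$$
The model uses the timer $t=R\sigma$.

We first show that $h(\sigma)\ge\sigma^2/2$. If $\sigma$ comes from the index $j$, then $h(\sigma)\ge\min\{h_j,\sigma h_j/t_j\}\ge\sigma^2$. If it comes from the first number, Cauchy–Schwarz gives
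$$h(\sigma)\ge\mathbb E\frac{\sigma X}{\sigma+X}\ge\frac{\sigma}{\sigma/\mu+m}\ge\frac{\sigma^2}2.$$
It follows that $\sigma\le4s$, since $s\le\sigma$ implies $2s\ge h(s)/s\ge h(\sigma)/\sigma\ge\sigma/2$. So if $t\ge s$, Lemma 2(a) bounds the loss by $2R+\frac12\le3R$.

Next we show that $h(t)\le R^2t^2=R^4\sigma^2$. There are three cases.

1. If $\sigma\ge R^{-3}$, this follows from $h(t)\le t$.
2. If $\sigma<1/m$, then $h(t)\le\mu\le\sigma^2$.
3. Otherwise some $j$ satisfies $R^{-3}\sigma\le t_j\le R^4\sigma$. The definition of $\sigma$ gives $h_j\le\sigma\max\{\sigma,t_j\}$, so $h(t)\le h_j\max\{1,t/t_j\}\le R^4\sigma^2$.

If $t<s$, we also have $h(t)\le2s^2$, and hence $h(t)\le\sqrt2Rst$. By (14), the loss is then at most $\sqrt2R+\frac12\le3R$.

**Part (b).** Now let $R=m^{1/(10k+3)}$. We may assume $R\ge4$, since every loss is at least 1. Put $d_j=R^{-(3k+2+7j)}$ for $0\le j\le k$. There is a nonzero vector $(w_0,\ldots,w_k)$ with
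$$\sum_jw_j\big(g_l(d_j)-g_l(0)\big)=0,\qquad 1\le l\le k.$$
Let $i$ maximize $|w_j|R^{-3j}$ over $j$. Write $d=d_i$, and scale $w$ so that $w_i=R^2d/2$. Then $|w_j|\le w_iR^{3(j-i)}$, and summing geometric series gives
$$\sum_j|w_j|\le\frac23,\qquad \sum_{j<i}|w_j|\le\frac dR,\qquad \sum_{j>i}|w_j|d_j\le\frac{d^2}{R^2}.$$

Let $F$ put mass $w_j^+$ at each $d_j$, and let $G$ put mass $w_j^-$ there. Both laws also put mass $d/R$ at each of the points $d/2$ and $1$, and the remaining mass at $0$. Since $d/R\ge1/m$, both are in $\mathcal F_v$ by (5). They have the same averages, so they receive the same timer $t$. Their clipped means satisfy
$$h_G(x)\le\frac{3xd}R+\frac{d^2}{R^2},\qquad h_F(x)\le\frac{R^2d^2}2+\frac{3xd}R+\frac{d^2}{R^2}.$$
By the middle bound in (14), the optimal costs satisfy $s_F\le2Rd$ and $s_G\le7d/R$.

If $t<d$, then (6) gives $C(t)\ge R^2d/2$ under $F$. The loss is at least $R/4$.

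If $t\ge d$, consider $G$. Erickson's lower bound gives $U(d/4)\ge R/(4d)$. With probability $U(d/4)\,d/R$, some request in $[0,d/4]$ is followed by a gap equal to $d/2$, since this can happen at most once. The expected number of requests in $[d/2,d]$ is therefore at least $U(d/4)^2d/R\ge R/(16d)$.

The expected number of requests before $d/2$ is at most $1/\mathbb P(X\ge d/2)\le R/(2d)$. So requests of age at least $d/2$ make up at least $1/9$ of $U(t)$, and $C(t)\ge d/18$. The loss is at least $R/126$. ∎
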